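\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hkr}{\texttt{hk-restrict}}

\title{Heat Kernel Diffusion with Optimal Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat kernel diffusion from a seed node can be estimated without reading the whole graph. Kloster and Gleich showed that $O(Ne^t/(t\eps))$ edges suffice for diffusion time $t$ and degree-weighted error $\eps$, where $N$ is the degree of a Taylor polynomial. We determine how many edges a deterministic local algorithm has to read. For all $t\ge1$ and $\eps\le1/10$, the answer is
\[
\Theta\Big(\tfrac1\eps\sqrt{\min\big\{t,\ \log\big(e+\tfrac1{\eps^2t}\big)\big\}}\Big).
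\]
Thus $O(\eps^{-1}\sqrt{\log(1/\eps)})$ edges suffice for every $t$, and the heat kernel is strictly less local than PageRank, which needs $\Theta(1/\eps)$. The algorithm is elementary and does $O(t^{3/2}/\eps)$ work. The lower bound extends to randomized algorithms when $t\le\log\log(1/\eps)$ and when $t\ge\eps^{-\Omega(1)}$. Between these ranges randomness can help: at $t=\log(1/\eps)$ it reduces the number of edges to $O(\eps^{-1}\log\log(1/\eps))$.
\end{abstract}

\section{Introduction}

Local community detection starts from a seed node, spreads probability mass from it, and looks for a good cut among the nodes that receive the most mass per unit of degree. Two standard ways to spread the mass are personalized PageRank~\cite{ACL} and the heat kernel~\cite{Chung}. Both are practical on very large graphs because an estimate with error $\eps d_v$ at each node $v$ of degree $d_v$ can be computed from a small part of the graph.

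For PageRank, the size of that part is known. It is $\Theta(1/\eps)$ edges, with no dependence on the teleportation parameter~\cite{CWY}. For the heat kernel at time $t$, the main theorem of Kloster and Gleich~\cite{KG} bounds the edges explored by their deterministic method \texttt{hk-relax} by $2N(e^t-1)/(t\eps)$, where $N$ grows with both $t$ and $1/\eps$. Other methods replace the exponential by a polynomial in $t$ (Section~\ref{sec:related}). We know of no earlier bound that is nearly linear in $1/\eps$ and sublinear in $t$, and of no lower bound beyond $\Omega(1/\eps)$.

This paper closes the gap, up to an absolute constant and for all values of the parameters. The answer is expressed through
\begin{equation}\label{eq:kappa}
\Lambda(t,\eps)=\log\Big(e+\frac1{\eps^2t}\Big),\qquad
\kappa(t,\eps)=\sqrt{\min\{t,\Lambda(t,\eps)\}},
\end{equation}
which we abbreviate to $\Lambda$ and $\kappa$. As $t$ increases, $\kappa$ first grows like $\sqrt t$, then levels off at order $\sqrt{\log(1/\eps)}$, and returns to a constant at $t=\eps^{-2}$.

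Sections~\ref{sec:prelim} and~\ref{sec:compare} set up the problem and compare the two diffusions. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:opt} explains why the algorithm is optimal. The theorems and their proofs are in the appendices.

\paragraph{Summary of contributions}
\begin{itemize}
\item We give a deterministic algorithm with the error guarantee of~\cite{KG} that reads $O(\kappa/\eps)$ edges and does $O(t\kappa/\eps)$ work (Theorem~\ref{thm:upper}).
\item Every deterministic local algorithm reads $\Omega(\kappa/\eps)$ edges on some graph. Every randomized one reads $\Omega(\eps^{-1}\min\{\kappa,\sqrt{\log(et\Lambda)}\})$ (Theorem~\ref{thm:lower}). So, with or without randomness, the best bound of the form $F(t)/\eps$ has $F(t)=\Theta(\sqrt t)$, and the best bound independent of $t$ is $\Theta(\eps^{-1}\sqrt{\log(1/\eps)})$.
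\item A randomized algorithm reads only $O(\eps^{-1}\log(t+\log(1/\eps)))$ edges (Theorem~\ref{thm:random}). This separates the randomized and deterministic complexities.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The input graph $G=(V,E)$ is finite, simple and undirected, with no isolated nodes. Its adjacency and degree matrices are $A$ and $D$, and $P=AD^{-1}$. For $S\subseteq V$ we put $\vol(S)=\sum_{v\in S}d_v$, and $\one_S\psi$ is the vector $\psi$ with its entries outside $S$ set to zero. Inequalities between vectors are entrywise and logarithms are natural. Throughout, $t\ge1$ and $0<\eps\le1/10$.

\textbf{Local algorithms.} An algorithm receives $t$, $\eps$, and a stochastic seed vector $s$ as a list of nonzero entries. A node is \emph{known} if it is a seed or has been returned by a query, and the degrees of known nodes are available. A \emph{query} reads one edge: it returns the $i$th neighbor of a known node. The output is a vector supported on known nodes. The size of the graph is not given. \emph{Work} is running time with unit-cost arithmetic and dictionary operations, apart from the time to read $s$.

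\textbf{Degree-weighted coordinates.} Let $W=D^{-1}A$ and $\Delta=I-W$. We use
\[
\langle\phi,\psi\rangle=\sum_vd_v\phi(v)\psi(v),\qquad \|\psi\|_q^q=\sum_vd_v|\psi(v)|^q .
\]
Then $\|\psi\|_\infty\le\|\psi\|_q$, and $\Delta$ is self-adjoint with spectrum in $[0,2]$. The matrix $W$ fixes the constant vectors and preserves the $1$-norm of nonnegative vectors. We put $f=D^{-1}s$, so $\|f\|_1=1$. The vector $\delta_y$ equals $1/d_y$ at $y$ and zero elsewhere.

\section{Comparing the two diffusions}\label{sec:compare}

\textbf{The heat kernel diffusion.} This is $h=\exp\{-t(I-P)\}s$, the distribution at time $t$ of a random walk that starts from $s$ and jumps at rate one. With Poisson weights $\pi_\tau(k)=e^{-\tau}\tau^k/k!$, define
\[
Q_\tau=\exp\{-\tau\Delta\}=\sum_{k\ge0}\pi_\tau(k)W^k,\qquad u_\tau=Q_\tau f .
\]
Then $D^{-1}h=u_t$. The kernel $p_\tau(v,y)=(Q_\tau\delta_y)(v)$ is symmetric.

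\textbf{The personalized PageRank diffusion.} We take teleportation probability $\alpha=1/(1+t)$, so that the walks have mean length $t$. The PageRank vector of $s$ is $DRf$, where
\[
R=(I+t\Delta)^{-1}=\sum_{k\ge0}\alpha(1-\alpha)^kW^k=\frac1t\int_0^\infty e^{-\tau/t}Q_\tau\,d\tau .
\]
Its kernel $g(v,y)=(R\delta_y)(v)$ is also symmetric.

\textbf{Pulses of heat.} PageRank is a time average of the heat kernel, so it underestimates a node through which heat passes in a short pulse. On an undirected graph, a pulse can only be short if it is also weak. Lemma~\ref{lem:compare} makes this precise:
\[
p_t(v,y)\le100\,\kappa(t,\lambda)\,\big(g(v,y)+\lambda\big)\qquad\text{for all }\lambda>0 .
\]
This inequality is where the factor $\kappa$ enters the upper bound.

\section{Algorithm}\label{sec:alg}

\textbf{Our objective.} As in~\cite{KG}, we want a vector $x$ with
\begin{equation}\label{eq:goal}
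\|D^{-1}h-D^{-1}x\|_\infty<\eps .
\end{equation}

\textbf{Outline of algorithm.} The method, which we call \hkr, has two phases. The first uses PageRank with a tolerance $\lambda$ to select a set $S$. The second runs the heat diffusion inside $S$ and discards all mass that leaves. Only the first phase queries the graph.

\subsection{Finding the set}

We use the push method of~\cite{ACL}, leaving some residual at each pushed node as in~\cite{CWY}. Start with $w=0$, $\rho=f$ and $S=\emptyset$. While some node $v$ has $\rho(v)>\lambda$:
\begin{enumerate}
\item If $v\notin S$, add $v$ to $S$, and read and store its adjacency list.
\item Put $\beta=\rho(v)-\lambda/2$. Add $\alpha\beta$ to $w(v)$ and set $\rho(v)=\lambda/2$.
\item Add $(1-\alpha)\beta/d_y$ to $\rho(y)$ for each neighbor $y$ of $v$.
\end{enumerate}

\subsection{Diffusing inside the set}

Let $k_0=\lceil3t\rceil$ and $\theta_k=2^{k-k_0}\eps/16$. Start with $x=0$ and $z_0=\one_Sf$. For $k=0,1,\dots$, until $z_k=0$:
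\begin{enumerate}
\item If $k\ge k_0$, erase the entries of $z_k$ that are smaller than $\theta_k$.
\item Add $\pi_t(k)Dz_k$ to $x$, and put $z_{k+1}=\one_SWz_k$.
\end{enumerate}
The growing thresholds keep a factor $\log(1/\eps)$ out of the work bound.

\subsection{Choosing $\lambda$}

We take $\lambda=\eps/(10^4\kappa)$. Since $\Lambda(t,\lambda)\le\Lambda(t,\eps)+2\log(\eps/\lambda)$ and $\kappa\ge1$,
\begin{equation}\label{eq:lambda}
\kappa(t,\lambda)^2\le\kappa^2+2\log(10^4\kappa)\le25\kappa^2 .
\end{equation}
We have not tried to optimize the constants.

\subsection{Outline of convergence result}

The proof in Appendix~\ref{app:upper} has three steps. We first conjugate the heat semigroup by a PageRank vector. The ratio of the two diffusions then becomes a time derivative of a symmetric semigroup, and its $L^q$ norm is $O(\sqrt q)$. Next we turn this moment bound into the pointwise comparison of Section~\ref{sec:compare}. Finally we apply the comparison to the mass that leaves $S$, treating early and late exits separately.

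\section{Related Work}\label{sec:related}

\textbf{Local methods for the heat kernel.} Rounding a walk of $K=O(t+\log(1/\eps))$ steps, in the manner of Spielman and Teng~\cite{ST}, achieves~\eqref{eq:goal} with $O(K^2/\eps)$ work. The Chebyshev push method of Yang et al.~\cite{Cheby} needs only about $\sqrt t$ steps. Its local work bound is quadratic in the number of steps and rests on a stability assumption for the Chebyshev polynomials of $P$. Randomized estimators are due to Chung and Simpson~\cite{CS}, Yang et al.~\cite{TEA}, and Wang et al.~\cite{AGP}. They control the relative error of entries above a threshold, which is a different guarantee from~\eqref{eq:goal}.

\textbf{Local methods for PageRank.} Cui, Wei and Yang~\cite{CWY} distinguish queries from work and show that the $O(1/\eps)$ queries of the push method are optimal. They also reduce the work to $\widetilde O(1/(\sqrt\alpha\,\eps))$, and Zhou~\cite{Zhou} does so deterministically. Li et al.~\cite{LXYZ} reach $\eps^{-1-o(1)}$ expected work with idealized linear solves. Our analysis uses only one property of the set $S$, so any of these methods can supply it. Likewise, any global method for the matrix exponential~\cite{OSV,SV} can be run inside $S$. Corollary~\ref{cor:fast} gives two examples.

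\textbf{Reversible chains.} Our main analytic tool is the sector of analyticity found by Liskevich and Perelmuter~\cite{LP}; see~\cite{HKV} for an elementary proof. We apply it after a classical Doob transform. Norris, Peres and Zhai~\cite{NPZ} studied a related question, namely how concentrated a hitting time can be. On a graph with $|V|$ nodes they bound its probability of equaling $t$ by $O(\log|V|/t)$, using Starr's maximal inequality~\cite{Starr}, and they give examples of order $\sqrt{\log|V|}/t$. Our delay paths use the same principle as their examples, that exponential size buys a sharp arrival time. Our use of Starr's inequality also follows their lead.

\textbf{Absorption and sampling.} The first stage of our randomized algorithm resembles the divisible sandpile~\cite{LevP}. Correcting a push computation with random walks is the idea behind bidirectional estimators~\cite{BL}.

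\section{Optimality and randomness}\label{sec:opt}

In our hard graphs, the seed feeds many hubs through paths of different lengths. Each hub receives a pulse of heat at a time fixed by its path. The pulses have height about $\eps/\kappa$, so the hubs can have total volume of order $\kappa/\eps$. An algorithm that reads much less than this leaves room for a hidden \emph{collector}, a chain of hubs ordered so that their pulses reach its end at the same moment. The heat there exceeds $\eps$, and the algorithm misses it. Appendix~\ref{app:lower} gives the details.

When $t$ is large, a collector can be attached through very few edges, and it is hidden from randomized algorithms too. When $t$ is moderate, heat can only build up in a large connected region. Random walks from the seed find all such regions, which leads to the algorithm of Appendix~\ref{app:random}.

\section{Conclusions}

The deterministic query complexity of the heat kernel diffusion is $\Theta(\kappa/\eps)$, and a PageRank push with a slightly smaller tolerance already reads an optimal number of edges. Two questions remain open. We have not shown that the work of \hkr{} is optimal. And for $\log\log(1/\eps)\ll t\le\eps^{-o(1)}$, our upper and lower bounds for randomized algorithms do not match.

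\begin{thebibliography}{99}\small
\bibitem{ACL} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{BL} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation in Markov models. In \emph{NIPS}, 2015.
\bibitem{Chung} F.~Chung. The heat kernel as the pagerank of a graph. \emph{PNAS}, 104, 2007.
\bibitem{CS} F.~Chung and O.~Simpson. Computing heat kernel pagerank and a local clustering algorithm. arXiv:1503.03155.
\bibitem{CWY} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
\bibitem{HKV} M.~Haase, P.~C.~Kunstmann, and H.~Vogt. On the numerical range of generators of symmetric $L_\infty$-contractive semigroups. arXiv:1603.08862.
\bibitem{KG} K.~Kloster and D.~F.~Gleich. Heat kernel based community detection. In \emph{KDD}, 2014. arXiv:1403.3148.
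\bibitem{LevP} L.~Levine and Y.~Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. \emph{Potential Anal.}, 30, 2009.
\bibitem{LXYZ} R.-H.~Li, Q.~Xu, Y.~Yang, and J.~Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.
\bibitem{LP} V.~A.~Liskevich and M.~A.~Perelmuter. Analyticity of submarkovian semigroups. \emph{Proc. Amer. Math. Soc.}, 123, 1995.
\bibitem{NPZ} J.~Norris, Y.~Peres, and A.~Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.
\bibitem{OSV} L.~Orecchia, S.~Sachdeva, and N.~K.~Vishnoi. Approximating the exponential, the Lanczos method and an $\widetilde O(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.
\bibitem{SV} S.~Sachdeva and N.~K.~Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem{ST} D.~A.~Spielman and S.-H.~Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. \emph{SIAM J. Comput.}, 42, 2013.
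\bibitem{Starr} N.~Starr. Operator limit theorems. \emph{Trans. Amer. Math. Soc.}, 121, 1966.
\bibitem{Takacs} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem{AGP} H.~Wang, M.~He, Z.~Wei, S.~Wang, Y.~Yuan, X.~Du, and J.-R.~Wen. Approximate graph propagation. arXiv:2106.03058.
\bibitem{TEA} R.~Yang et al. Efficient estimation of heat kernel PageRank for local clustering. arXiv:1904.02707.
\bibitem{Cheby} Y.~Yang, R.-H.~Li, M.~Liao, L.~Lin, and G.~Wang. Scaling up graph propagation computation on large graphs: A local Chebyshev approximation approach. arXiv:2412.10789.
\bibitem{Zhou} B.~Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.
\end{thebibliography}

\appendix
\section{Convergence theory}\label{app:upper}

\begin{theorem}\label{thm:upper}
For every graph and stochastic seed vector, \hkr{} returns a vector $0\le x\le h$ satisfying~\eqref{eq:goal}. It makes $O(\kappa/\eps)$ queries and does $O(t\kappa/\eps)$ work, with $\kappa$ as in~\eqref{eq:kappa}.
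\end{theorem}

We use the following theorem of Liskevich and Perelmuter~\cite{LP}, \cite[Theorem~1]{HKV}. Let $\nu$ be a positive measure on a finite set, and let $B$ be self-adjoint on $L^2(\nu)$. Suppose that $e^{-\sigma B}$ has nonnegative entries and $e^{-\sigma B}\one\le\one$ for all $\sigma\ge0$. Then, for $1<q<\infty$, the operator $e^{-\zeta B}$ is a contraction on $L^q(\nu)$ whenever $|\arg\zeta|\le\arccos|1-2/q|$.

This sector contains the disc with center $\sigma>0$ and radius $2\sigma\sqrt{q-1}/q$. Cauchy's estimate for the derivative therefore gives
\begin{equation}\label{eq:cauchy}
\|Be^{-\sigma B}\|_{L^q(\nu)\to L^q(\nu)}\le\sqrt q/\sigma\qquad(q\ge2).
\end{equation}
We also need a bound on the diagonal of the PageRank kernel.

\begin{lemma}\label{lem:diag}
For every node $y$ we have $\|g(\cdot,y)\|_2^2\le g(y,y)$. If $v$ is in the component of $y$, then $g(y,y)\le2g(v,y)+3/\sqrt t$.
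\end{lemma}

\begin{proof}
Let $\phi=g(\cdot,y)$ and $\gamma=\phi(y)$. Pairing the equation $(I+t\Delta)\phi=\delta_y$ with $\phi$ gives
\[
\|\phi\|_2^2+t\sum_{\{a,b\}\in E}(\phi(a)-\phi(b))^2=\gamma ,
\]
which proves the first claim. For the second we may assume $\phi(v)<\gamma/2$. Follow a simple path from $y$ to $v$ up to its first node with $\phi<\gamma/2$. Since $\|\phi\|_1=1$, this takes at most $2/\gamma$ edges. By Cauchy--Schwarz, these edges contribute at least $(\gamma/2)^2/(2/\gamma)=\gamma^3/8$ to the sum. Hence $\gamma^2\le8/t$.
\end{proof}

\begin{lemma}\label{lem:compare}
For all nodes $v,y$, all $\tau\in[t/2,t]$ and all $\lambda>0$,
\[
p_\tau(v,y)\le100\,\kappa(t,\lambda)\big(g(v,y)+\lambda\big).
\]
Consequently, $Q_\tau\psi\le100\,\kappa(t,\lambda)(R\psi+\lambda\|\psi\|_1)$ for every $\psi\ge0$.
\end{lemma}

\begin{proof}
We treat the two terms of the minimum in~\eqref{eq:kappa} in turn. Put $\tau'=\tau(1+t)/t\ge(1+t)/2$. A Poisson distribution with mean $\tau'$ has all its probabilities at most $1/\sqrt{\tau'}$, so
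\[
\frac{\pi_\tau(k)}{\alpha(1-\alpha)^k}=(1+t)e^{\tau/t}\pi_{\tau'}(k)\le e\sqrt{2(1+t)}\le6\sqrt t .
\]
Thus $p_\tau(v,y)\le6\sqrt t\,g(v,y)$.

For the second term we may assume that $G$ is connected. Then $\phi=g(\cdot,y)$ is positive. Let
\[
\Phi=\operatorname{diag}(\phi),\qquad \nu(a)=d_a\phi(a)^2,\qquad B=\Phi^{-1}(\Delta+t^{-1}I)\Phi .
\]
The matrix $B$ is self-adjoint on $L^2(\nu)$, and $e^{-\sigma B}=e^{-\sigma/t}\Phi^{-1}Q_\sigma\Phi$ has nonnegative entries. Also $B\one=\Phi^{-1}\delta_y/t\ge0$, so $e^{-\sigma B}\one$ is nonincreasing in $\sigma$ and is at most $\one$. Therefore~\eqref{eq:cauchy} applies, and $Q_\sigma\phi\le e^{\sigma/t}\phi$.

Take $\sigma=\tau/2\in[t/4,t/2]$ and $q\ge2$. The ratio of the two diffusions is
\[
F:=\frac{p_\sigma(\cdot,y)}{\phi}=te^{\sigma/t}Be^{-\sigma B}\one .
\]
We have $te^{\sigma/t}/\sigma\le6$, and $\nu(V)\le g(y,y)$ by Lemma~\ref{lem:diag}. Hence
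\[
\int F^q\,d\nu\le(6\sqrt q)^q\,g(y,y).
\]
Put $\Gamma=6e\sqrt q$, and let $\xi$ be the restriction of $p_\sigma(\cdot,y)$ to the set $\{F>\Gamma\}$. Then $p_\sigma(\cdot,y)\le\Gamma\phi+\xi$, and
\[
\|\xi\|_2^2=\int_{F>\Gamma}F^2\,d\nu\le\Gamma^{2-q}\int F^q\,d\nu\le\Gamma^2e^{-q}g(y,y).
\]
Since $e^{-\tau\mu}\le2/(1+t\mu)$ for $\mu\ge0$, the spectral theorem gives $\|p_\sigma(v,\cdot)\|_2^2=p_\tau(v,v)\le2g(v,v)$. Now apply $Q_\sigma$ to $p_\sigma(\cdot,y)$, and use Cauchy--Schwarz and then Lemma~\ref{lem:diag} at both $v$ and $y$:
\begin{align*}
p_\tau(v,y)&\le\Gamma(Q_\sigma\phi)(v)+\|p_\sigma(v,\cdot)\|_2\|\xi\|_2\\
&\le2\Gamma g(v,y)+\sqrt2\,\Gamma e^{-q/2}\big(2g(v,y)+3/\sqrt t\big)\\
&\le70\sqrt q\,\big(g(v,y)+e^{-q/2}/\sqrt t\big).
\end{align*}
For $q=2\Lambda(t,\lambda)$ we have $e^{-q/2}\le\lambda\sqrt t$, and the bound on $p_\tau$ follows. Multiplying it by $d_y\psi(y)$ and summing over $y$ gives the last claim.
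\end{proof}

Next we bound the effect of discarding the mass that leaves a set $S$. Let $W_S$ be $W$ with the rows and columns outside $S$ set to zero. Define
\[
Q^S_\tau\psi=\sum_{k\ge0}\pi_\tau(k)W_S^k\one_S\psi,\qquad u^S_\tau=Q^S_\tau f .
\]

\begin{lemma}\label{lem:local}
If $Rf\le\lambda$ on $V\setminus S$, then $0\le u_t-u_t^S\le500\,\kappa(t,\lambda)\lambda$ on all of $V$.
\end{lemma}

\begin{proof}
Write $C=100\,\kappa(t,\lambda)$ and $E_\tau=u_\tau-u^S_\tau\ge0$. Then
\begin{equation}\label{eq:split}
E_t=(Q_{t/2}-Q^S_{t/2})u^S_{t/2}+Q_{t/2}E_{t/2}.
\end{equation}

\emph{Late exits.} Let $X$ be the rate-one walk from a node $v$, and let $T\ge0$ be the first time it is outside $S$. Since $u^S_{t/2}\le u_{t/2}$, the first term of~\eqref{eq:split} at $v$ is at most
\[
\mathbb E\big[u_{t/2}(X_{t/2});\,T\le t/2\big]=\mathbb E\big[u_{t-T}(X_T);\,T\le t/2\big]\le2C\lambda .
\]
The equality is the strong Markov property. The inequality is Lemma~\ref{lem:compare} for $\psi=f$ at the node $X_T\notin S$.

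\emph{Early exits.} The flux out of $S$ is $j_\sigma=\one_{V\setminus S}Wu^S_\sigma\ge0$. We have $\frac{d}{d\tau}E_\tau=-\Delta E_\tau+j_\tau$ and $E_0=\one_{V\setminus S}f$, so
\begin{equation}\label{eq:duhamel}
E_\tau=Q_\tau E_0+\int_0^\tau Q_{\tau-\sigma}j_\sigma\,d\sigma .
\end{equation}
Let $\mu=E_0+\int_0^{t/2}j_\sigma\,d\sigma$. By~\eqref{eq:duhamel}, $\|\mu\|_1=\|E_{t/2}\|_1\le1$. Lemma~\ref{lem:compare} then gives
\[
Q_{t/2}E_{t/2}=Q_tE_0+\int_0^{t/2}Q_{t-\sigma}j_\sigma\,d\sigma\le C(R\mu+\lambda).
\]
To bound $R\mu$, take the Laplace transform of~\eqref{eq:duhamel}:
\[
\widehat E:=\frac1t\int_0^\infty e^{-\tau/t}E_\tau\,d\tau
=R\Big(E_0+\int_0^\infty e^{-\sigma/t}j_\sigma\,d\sigma\Big)\ge e^{-1/2}R\mu .
\]
The vector in parentheses vanishes on $S$, so $\widehat E=(1-\alpha)W\widehat E$ on $S$. A positive maximum of $\widehat E$ is therefore attained outside $S$, where $\widehat E=Rf\le\lambda$. Hence $R\mu\le2\lambda$, and the second term of~\eqref{eq:split} is at most $3C\lambda$.
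\end{proof}

We can now prove Theorem~\ref{thm:upper}.

\paragraph{Bounding error}
Each push preserves the relations $\rho=f-(I+t\Delta)w$ and $\rho\ge0$. At the end of the first phase, $Rf=w+R\rho\le w+\lambda$, and $w$ vanishes outside $S$. Lemma~\ref{lem:local} and~\eqref{eq:lambda} give
\[
0\le u_t-u^S_t\le2500\,\kappa\lambda=\eps/4 .
\]
Without erasures, the second phase would compute $Du_t^S$. The erasure at step $k\ge k_0$ lowers each entry of $D^{-1}x$ by at most $\theta_k\sum_{i\ge k}\pi_t(i)$. Moreover,
\begin{equation}\label{eq:tail}
\sum_{i\ge k}\pi_t(i)\le4^{-k}\sum_{i\ge0}4^i\pi_t(i)=4^{-k}e^{3t}\le4^{k_0-k}.
\end{equation}
So all erasures together cost at most $\eps/8$, and $0\le D^{-1}(h-x)\le3\eps/8$.

\paragraph{Bounding work}
Initially $\|\rho\|_1=1$, and a push at $v$ lowers $\|\rho\|_1$ by $\alpha\beta d_v\ge\alpha\lambda d_v/2$. The first phase therefore does $O(t/\lambda)$ work. Every node of $S$ keeps $\rho(v)\ge\lambda/2$, so the number of queries is $\vol(S)\le2/\lambda$.

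In the second phase, each of the first $k_0$ steps costs $O(1+\vol(S))$. For $k\ge k_0$, the support of $z_k$ after the erasure has volume at most $1/\theta_k$, because $\|z_k\|_1\le1$. These volumes sum to at most $32/\eps$, and $z_k=0$ once $\theta_k>1$. The total work is $O(t/\lambda)=O(t\kappa/\eps)$. \qed

\medskip
For large $t$, known subroutines reduce the work. Here $\widetilde O$ hides powers of $\log(t/\eps)$.

\begin{corollary}\label{cor:fast}
For a single seed, \eqref{eq:goal} can be achieved deterministically with $\widetilde O(\sqrt t/\eps)$ work. A randomized algorithm achieves it with $\widetilde O(\sqrt t/\eps)$ work and $O(\kappa/\eps)$ queries, with probability at least $1-\eps$.
\end{corollary}

\begin{proof}
A vector within $\eta$ of $Rf$ in every entry can be computed with $\widetilde O(1/(\sqrt\alpha\,\eta))$ work, either deterministically~\cite[Corollary~4]{Zhou}, or with high probability using $O(1/\eta)$ queries~\cite[Theorem~1.2]{CWY}. Take $\eta=\lambda/3$, and let $S$ consist of the nodes whose estimate exceeds $2\eta$. Then $\vol(S)\le1/\eta$ and $Rf\le\lambda$ outside $S$, so $\|u_t-u^S_t\|_\infty\le\eps/4$ as above. An explicit polynomial of degree $\widetilde O(\sqrt t)$ approximates $e^{-t\mu}$ within $\eps/4$ for $\mu\in[0,2]$~\cite{SV}. Evaluate it at $I-W_S$ on the vector $\one_Sf$. Since $\|f\|_2\le1$, the result is within $\eps/4$ of $u_t^S$ in the $2$-norm, and hence in every entry.
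\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{theorem}\label{thm:lower}
Let $t\ge1$ and $0<\eps\le1/10$. The following hold even for a single seed.
\begin{enumerate}
\item[(a)] A deterministic local algorithm that satisfies~\eqref{eq:goal} on every graph makes $\Omega(\kappa/\eps)$ queries on some graph.
\item[(b)] A randomized local algorithm that satisfies~\eqref{eq:goal} with probability at least $2/3$ on every graph makes, in expectation,
$\Omega\big(\eps^{-1}\sqrt{\min\{t,\Lambda,\log(et\Lambda)\}}\big)$
queries on some graph.
\end{enumerate}
\end{theorem}

We first build multigraphs, in which a loop contributes two half-edges to the degree and a walk follows a uniformly random half-edge. We then subdivide them to obtain simple graphs. In this appendix $n$ is an integer parameter larger than a suitable absolute constant. We put $\ell=\lfloor n/20\rfloor$ and $\mathcal I=\{\ell+1,\dots,2\ell\}$, and the seed node is $o$.

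\textbf{Arms and blocks.} For $i\in\mathcal I$, let $j_i=\lfloor(n-8i)/3\rfloor$. An \emph{arm of class $i$} has nodes $o=v_0,v_1,\dots,v_{j_i}$, with $2^{i+a}$ parallel edges between $v_a$ and $v_{a+1}$. Its last node is its \emph{hub}, which receives enough loops to have degree $2^{n+i}$. The edges of the arm make up at most a $2^{-n/2}$ fraction of that degree. A \emph{block} consists of $2^{n-i}$ arms of class $i$ for each $i\in\mathcal I$. We take $b$ blocks, with all arms disjoint except at $o$. Thus $d_o=b\ell2^n$.

\textbf{Collectors.} To place a \emph{collector} in a block, choose a set $J\subseteq\mathcal I$ and, for each $i\in J$, a hub $y_i$ of class $i$ in that block. For every other $i\in\{0,\dots,n\}$, create a new node $y_i$. Join $y_i$ to $y_{i+1}$ by $2^{n+i-2}$ parallel edges for $0\le i<n$. Delete loops at the chosen hubs, and add loops at the new nodes, so that every $y_i$ has degree $2^{n+i}$. A chosen hub gives up $3/8$ of its half-edges, and hence at most half of its loops. We call $y_0$ the \emph{root}, and we call the collector \emph{strong} if $|J|\ge\ell/2$.

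Let $H$ be any multigraph of this form with at most one collector in each block, and let $X$ be the discrete-time walk on $H$.

\begin{lemma}\label{lem:collector}
If $y_0$ is the root of a strong collector and $|k-n|\le5\sqrt n$, then
\[
\frac{\Pr_o[X_k=y_0]}{d_{y_0}}=\Omega\Big(\frac{\sqrt n}{b\ell4^n}\Big).
\]
\end{lemma}

\begin{proof}
Fix $i\in J$. The first step enters the arm of $y_i$ with probability $2^i/(b\ell2^n)$. Inside the arm the walk advances with probability $2/3$. A walk on $\mathbb Z$ with this bias, started at $1$, avoids $0$ forever with probability $1/2$. Its hitting time of $j_i$ has mean $3(j_i-1)$ and variance $24(j_i-1)\le8n$, so it is within $6\sqrt n$ of its mean with probability at least $3/4$. Thus, after entering the arm, $X$ reaches $y_i$ with probability at least $1/4$ at a time within $7\sqrt n$ of $n-8i$. The number $m$ of steps that remain until time $k$ then satisfies $|m-8i|\le12\sqrt n$. In particular, $n/3\le m<n$.

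For such $m$, consider the walk from $y_0$. Let $Z$ be a walk on $\mathbb Z$ from $0$ with steps $+1,0,-1$ of probabilities $\frac14,\frac58,\frac18$. Along the collector, $X$ moves up and down with the same probabilities as $Z$, and it stays with probability at least $\frac58-2^{-n/2}$. So an $m$-step trajectory of $Z$ that is positive after time $0$ has at least half its probability under $X$. The ballot theorem for independent identically distributed integer steps at most $1$~\cite{Takacs} states that
\[
\Pr[Z_1>0,\dots,Z_m>0,\ Z_m=i]=\frac im\Pr[Z_m=i].
\]
Here $i/m\ge1/20$ and $|i-m/8|=O(\sqrt m)$. The local central limit theorem therefore gives $\Pr_{y_0}[X_m=y_i]=\Omega(1/\sqrt n)$. By reversibility,
\[
\frac{\Pr_{y_i}[X_m=y_0]}{d_{y_0}}=\frac{\Pr_{y_0}[X_m=y_i]}{2^{n+i}}=\Omega\Big(\frac1{2^{n+i}\sqrt n}\Big).
\]
By the strong Markov property, the walks whose first step enters the arm of $y_i$ contribute $\Omega(1/(b\ell4^n\sqrt n))$. These events are disjoint for different $i$, and $|J|=\Omega(n)$.
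\end{proof}

\textbf{Thinning.} A collector in $H$ is attached through many edges, so sampling can detect it. We therefore define a second multigraph $H'$. Let $M\ge2^{10n}$ be an even integer, and put $T=M4^n$. Every bundle of parallel edges in $H$ has a size $c$ that divides $4^n$. Replace the bundle by two paths of $2\cdot4^n/c$ edges each. Then adjust the number of loops at each node of $H$ so that its degree is $M$ times its degree in $H$. In $H'$, placing a collector deletes only two loops at each chosen hub. Let $X'$ be the walk on $H'$.

\begin{lemma}\label{lem:thin}
If $(n-1)T\le k\le(n+2)T$ and $y$ is a node of $H$, then
\[
\Pr\nolimits_o[X'_k=y]\ge\tfrac14\min_{|j-n|\le5\sqrt n}\Pr\nolimits_o[X_j=y].
\]
\end{lemma}

\begin{proof}
Let $Y$ be $X'$ observed only at the times when it is at a node of $H$. After entering a path of $a$ edges, the walk reaches the far end first with probability $1/a$, and the excursion lasts $a$ steps on average. So $Y$ moves from $v$ across a bundle of size $c$ with probability $c/(Td_v)$, where $d_v$ is the degree in $H$. In other words, $Y$ has the law of $X$ driven by an independent clock that ticks with probability $1/T$ at each step.

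Let $k'=\lceil\sqrt M\rceil$. With probability at least $1/2$, the number of ticks in $k$ steps is within $5\sqrt n$ of $n$, and there is no tick in the last $k'$ steps. Hence, with probability at least half the minimum in the statement, $Y_k=y$ and $Y$ changes position at most $2n$ times, never in its last $k'$ steps.

Condition on such a trajectory $Y_0,\dots,Y_k$. A step of $Y$ that crosses a path of $a$ edges lasts at most $a^2\le4\cdot16^n$ steps of $X'$ in expectation. Before conditioning, a step enters a path with probability at most $2/M$ and keeps its position with probability at least $1/2$. So a step that keeps its position uses a path, rather than a loop, with probability at most $4/M$, and its expected duration is at most $1+8\cdot4^n/M$. The total duration of the $k\le2nT$ steps thus exceeds $k$ by at most $24n16^n$ in expectation.

Since $k'\ge32^n$, with probability at least $1/2$ this excess is at most $k'$ and the last $k'$ steps of $Y$ all use loops. In that case $X'_k=Y_k=y$.
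\end{proof}

\textbf{Subdividing.} For odd $r\ge3$, the \emph{$r$-subdivision} of a multigraph replaces every edge, including every loop, by a path of $r$ edges. It is a simple graph, and the original nodes keep their degrees.

\begin{lemma}\label{lem:subdiv}
Let $o$ and $y$ be nodes of a multigraph with walk $X$. Let $h$ be the heat kernel diffusion from $o$ on its $r$-subdivision. If $m=t/r^2$ exceeds an absolute constant, then
\[
h(y)\ge\frac1{12r}\min_{|k-m|\le4\sqrt m}\Pr\nolimits_o[X_k=y].
\]
\end{lemma}

\begin{proof}
Let $Z$ be the rate-one simple walk on $\mathbb Z$ from $0$. A \emph{crossing} occurs when $Z$ reaches a multiple of $r$ other than the one it visited last. We generate the walk on the subdivision from $Z$ as follows. Each time $Z$ leaves a multiple of $r$, choose a uniform half-edge at the current node, and copy the excursion of $Z$ along its path. The half-edges used in crossings form a copy of $X$ that is independent of $Z$. If $Z_t\in r\mathbb Z$ and there have been $k$ crossings, then the walk is at $X_k$ at time $t$. It suffices to show that this happens for some $k$ with $|k-m|\le4\sqrt m$ with probability at least $1/(12r)$.

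The times between crossings are independent, with mean $r^2$ and variance $\frac23(r^4-r^2)+r^2\le r^4$. By Chebyshev's inequality, with probability at least $1/2$ the number of crossings up to time $t-r^2$ is within $3\sqrt m$ of $m$. At that time $Z$ is at some distance $a\le r/2$ from a multiple of $r$. Consider the event that $Z$ stays at distance less than $r$ from this multiple and is on it at time $t$. By the eigenfunction expansion on an interval, its probability is
\[
\frac1r\sum_{\substack{1\le j<2r\\ j\text{ odd}}}\cos\Big(\frac{j\pi a}{2r}\Big)e^{-r^2(1-\cos(j\pi/2r))}
\ge\frac1r\Big(\frac{e^{-\pi^2/8}}{\sqrt2}-\sum_{j\ge3}e^{-j^2/2}\Big)\ge\frac1{6r}.
\]
On this event there is at most one further crossing.
\end{proof}

We now have two families of simple graphs. The \emph{thick} family consists of the $r$-subdivisions of the multigraphs $H$; for it we require $n=\lfloor t/r^2\rfloor$ and put $M=1$. The \emph{thin} family consists of the $r$-subdivisions of the multigraphs $H'$; for it we require $nT\le t/r^2\le(n+1)T$. Put $L=M4^n/4$. By Lemmas~\ref{lem:collector}--\ref{lem:subdiv}, there is an absolute constant $c_1>0$ such that, in both families, the root of every strong collector satisfies
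\begin{equation}\label{eq:root}
\frac{h(y_0)}{d_{y_0}}\ge\frac{c_1\sqrt n}{b\ell Lr}.
\end{equation}

\textbf{Hiding a collector.} Call a block \emph{empty} if it has no collector. In an empty block, the hubs of each class carry at least $L$ loops in total. Name each subdivision node by the half-edge nearest to it and by its position. Let a collector reuse the half-edges of the deleted loops according to a fixed rule. Placing a collector then changes no degree of an existing node. The only existing adjacency entries it changes are those for the middle edges of the deleted loops.

A loop at a hub is \emph{tested} once one of the two entries for its middle edge has been queried. In an empty block, the algorithm must walk to the middle edge to test a loop. Each tested loop therefore accounts for at least $r/2$ queries on its own edges.

Call a set of loops in a block \emph{light} if it has at most $\ell L/16$ elements. For a light set, at least $\ell/2$ classes are \emph{good}, meaning that at most $1/8$ of their loops are in the set. In each family we choose a distribution on collectors and a number $\delta>0$ with the following property.
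\begin{quote}
$(*)$ For every light set, with probability at least $\delta$ a random collector is strong and deletes no loop of the set.
\end{quote}
In the thick family, every good class has a hub with at least half of its loops outside the set, so a suitable collector exists. A collector is determined by the loops it deletes, and a block has at most $\ell4^n$ loops. The uniform distribution thus satisfies $(*)$ with $\delta=2^{-\ell4^n}$.

In the thin family, choose $J\subseteq\mathcal I$ uniformly. For each $i\in J$, choose a uniform hub of class $i$ and a uniform pair of its loops. With probability $2^{-\ell}$, $J$ is the set of good classes. In a good class, both loops avoid the light set with probability at least $3/4$. So $(*)$ holds with $\delta=4^{-\ell}$.

\begin{lemma}\label{lem:hide}
Suppose that the right side of~\eqref{eq:root} is at least $\eps$. Then an algorithm as in Theorem~\ref{thm:lower}(a) makes $\Omega(b\ell Lr)$ queries on some graph of the family. If $b\ge100/\delta$, the same holds in expectation for an algorithm as in Theorem~\ref{thm:lower}(b).
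\end{lemma}

\begin{proof}
An algorithm fails if the root of some strong collector remains unknown, because its output is zero there.

Run a deterministic algorithm on the graph in which all blocks are empty. If it makes at most $b\ell Lr/32$ queries, then the tested loops of some block form a light set. By $(*)$, a strong collector can be placed in that block without changing any answer. The algorithm fails on the resulting graph.

For the randomized bound, let each block independently be empty with probability $1/2$, and otherwise receive a random collector. Fix a deterministic strategy that makes at most $q_0=b\ell Lr/256$ queries. At the end of its run, call a block \emph{quiet} if all answers about it agree with the empty block and its tested loops form a light set. By Chebyshev's inequality, at least $b/4$ blocks are empty, except with probability $4/b\le0.04$. At most $b/8$ empty blocks fail to be quiet, since each of them uses more than $\ell Lr/32$ queries. So there are at least $b/8$ quiet blocks with probability at least $0.96$.

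Now condition on the transcript, which determines the quiet blocks. Each answer depends on at most one block, so the blocks remain independent. In a quiet block, every collector that avoids the tested loops is consistent with the transcript. By $(*)$, the block contains a strong collector with conditional probability at least $\delta/2$, and the root of that collector is unknown. The strategy therefore succeeds with probability at most
\[
0.04+(1-\delta/2)^{b/8}<0.05 .
\]
On the other hand, suppose a randomized algorithm makes at most $q_0/2$ expected queries on every graph. If we stop it after $q_0$ queries, it still succeeds with probability at least $2/3-1/2>0.05$. Fixing its random choices gives a contradiction.
\end{proof}

\paragraph{Choosing parameters}
We finish the proof of Theorem~\ref{thm:lower}. Take
\[
b=\Big\lfloor\frac{c_1\sqrt n}{\eps\ell Lr}\Big\rfloor .
\]
Lemma~\ref{lem:hide} then gives a lower bound of $\Omega(\sqrt n/\eps)$, provided that $b\ge1$ in the deterministic case and $b\ge100/\delta$ in the randomized case. In each choice below, $r\le\sqrt t$, $L=2^{O(n)}$ and $n=O(\Lambda)$. Since $1/(\eps\sqrt t)\ge e^{\Lambda/2}/2$ for large $\Lambda$, we have
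\begin{equation}\label{eq:b}
b\ge\big\lfloor e^{\Lambda/2}\,2^{-O(n)}\big\rfloor .
\end{equation}
Let $c>0$ be a sufficiently small absolute constant.

\emph{The thick family.} Given an integer $n_0\le t/9$, let $r\ge3$ be the largest odd integer with $r^2n_0\le t$. Then $n=\lfloor t/r^2\rfloor$ lies in $[n_0,3n_0]$. For $n_0=\lfloor c\min\{t,\Lambda\}\rfloor$, \eqref{eq:b} gives $b\ge1$, which proves~(a). For $n_0=\lfloor c\min\{t,\log\Lambda\}\rfloor$, it gives $b\ge100\cdot2^{\ell4^n}$. So randomized algorithms need $\Omega(\eps^{-1}\sqrt{\min\{t,\log\Lambda\}})$ queries.

\emph{The thin family.} Take $n=\lfloor c\min\{\log t,\Lambda\}\rfloor$. Let $r\ge3$ be the largest odd integer with $r^2n4^n2^{10n}\le t$, and let $M$ be the largest even integer with $r^2n4^nM\le t$. Then $2^{10n}\le M\le3\cdot2^{10n}$ and $nT\le t/r^2\le(n+1)T$. By~\eqref{eq:b}, $b\ge100\cdot4^\ell$. So randomized algorithms need $\Omega(\eps^{-1}\sqrt{\min\{\log t,\Lambda\}})$ queries. The two randomized bounds give~(b), because
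\[
\min\{t,\Lambda,\log(et\Lambda)\}\le1+\min\{t,\log\Lambda\}+\min\{\log t,\Lambda\}.
\]

\emph{Small parameters.} If one of these choices makes $n_0$ or $n$ smaller than the required absolute constant, the corresponding claim is only $\Omega(1/\eps)$. For this, take a star with $m=\lfloor0.4/\eps\rfloor$ leaves, seeded at its center. Each leaf has heat $(1-e^{-2t})/(2m)>\eps$, so a successful run discovers all $m$ leaves. \qed

\section{A randomized algorithm}\label{app:random}

\begin{theorem}\label{thm:random}
Let $K=\lceil3t+\log(16/\eps)\rceil$. There is a randomized local algorithm that satisfies~\eqref{eq:goal} with probability at least $1-\eps$, using $O(\eps^{-1}\log K)$ queries and $O(\eps^{-1}K\log K)$ work.
\end{theorem}

If $K^7>1/\eps$, then $\kappa=O(\log K)$ and Theorem~\ref{thm:upper} suffices. So assume $K^7\le1/\eps$, and put
\[
q=7\log K,\qquad\eta=\eps/8,\qquad\lambda=\eta/(2eq).
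\]

\textbf{Absorbing mass.} We run the walk for $K$ steps, and each node $v$ absorbs the first $\lambda d_v$ units of mass that reach it. Starting from $y_0=f$, compute for $k=0,\dots,K$
\[
\mu_k=\min\Big\{y_k,\ \lambda-\sum_{j<k}\mu_j\Big\},\qquad z_k=y_k-\mu_k,\qquad y_{k+1}=Wz_k .
\]
By induction,
\[
W^kf=z_k+a_k,\qquad\text{where }a_k=\sum_{j\le k}W^{k-j}\mu_j .
\]
The total $\mu=\sum_j\mu_j$ satisfies $\mu\le\lambda$ and $\|\mu\|_1=\|a_K\|_1\le1$. A node in the support of some $z_k$ has $\mu(v)=\lambda$, so these nodes have total volume at most $1/\lambda$. This stage thus takes at most $1/\lambda$ queries and $O(K/\lambda)$ work. It remains to find the nodes at which $a^*=\max_{k\le K}a_k$ is large.

\begin{lemma}\label{lem:hot}
We have $\vol\{a^*>\eta\}\le(K+1)K^{-7}/\lambda$. Let $C$ be a component of the subgraph induced by $\{a^*>3\eta\}$. If $C$ contains a node with $a^*\ge4\eta$, then $\vol(C)\ge K^7$.
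\end{lemma}

\begin{proof}
Starr's inequality for reversible chains~\cite{Starr} states that $\|\sup_{i\ge0}|W^{2i}\phi|\,\|_p\le\frac p{p-1}\|\phi\|_p$ for $1<p<\infty$. Take $p=q/(q-1)$ and apply it to $\phi$ and $W\phi$. For nonnegative vectors $\phi$ and $\psi_i$, H\"older's inequality gives
\[
\Big\langle\sum_iW^i\psi_i,\phi\Big\rangle\le\Big\langle\sum_i\psi_i,\ \sup_iW^i\phi\Big\rangle\le2q\Big\|\sum_i\psi_i\Big\|_q\|\phi\|_p .
\]
By duality,
\begin{equation}\label{eq:starr}
\Big\|\sum_iW^i\psi_i\Big\|_q\le2q\Big\|\sum_i\psi_i\Big\|_q .
\end{equation}
Since $\|\mu\|_q^q\le\lambda^{q-1}$, we obtain $\|a_k\|_q^q\le(2q\lambda)^q/\lambda=\eta^qK^{-7}/\lambda$. Markov's inequality, summed over $k$, proves the first claim.

For the second, let $a^C_k=\sum_{j\le k}W^{k-j}\one_C\mu_j$. We claim that $a_k\le3\eta+a^C_k$ on $C$ and on its neighbors. At a neighbor outside $C$ this holds because $a^*\le3\eta$ there. On $C$ it follows by induction from $a_0=\mu_0$ and $a_k=Wa_{k-1}+\mu_k$. So for some $k$, \eqref{eq:starr} gives
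\[
\eta\le\|a_k^C\|_\infty\le\|a_k^C\|_q\le2q\lambda\vol(C)^{1/q}=\frac\eta e\vol(C)^{1/q}.
\]
Hence $\vol(C)\ge e^q=K^7$.
\end{proof}

\textbf{Estimating at one node.} For a walk $X$ from a node $v$, we have $a_k(v)=\mathbb E\sum_{j\le k}\mu_j(X_{k-j})$. The sum lies between $0$ and $(K+1)\lambda\le K\eta$. By Hoeffding's inequality, $O(K^3)$ walks of length $K$ estimate all of $a_0(v),\dots,a_K(v)$ within $\eta$, except with probability $e^{-c_2K}$. Here $c_2$ is a constant that we may take as large as we wish. The cost is $O(K^5)$ work.

\textbf{Searching.} Draw $\lceil3/(\eta K^5)\rceil$ nodes independently. Each is the endpoint of a walk that starts from $s$ and has a length uniform in $\{0,\dots,K\}$. Run the estimator at each of them. Whenever the estimate of $a^*(v)$ exceeds $2\eta$, read the adjacency list of $v$ and treat each neighbor not yet estimated in the same way. Let $\hat a_k$ be the vector of estimates, with zeros at all other nodes. The output is
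\[
x=D\sum_{k\le K}\pi_t(k)(z_k+\hat a_k).
\]

\paragraph{Bounding work}
As long as all estimates are accurate, the search expands only nodes with $a^*>\eta$. By Lemma~\ref{lem:hot} and $K^7\le1/\eps$, it then runs the estimator $O(K^{-5}/\eps)$ times and does $O(1/\eps)$ work. We abort the search if it exceeds this budget. Since $e^{-K}\le\eps/16$, a union bound shows that all estimates are accurate with probability at least $1-\eps/2$. The absorbing stage dominates both the queries and the work.

\paragraph{Bounding error}
A sampled node equals $v$ with probability
\[
\frac{d_v}{K+1}\sum_{k\le K}(W^kf)(v)\ge\frac{d_va^*(v)}{K+1}.
\]
So it lies in a given component $C$ of the kind described in Lemma~\ref{lem:hot} with probability at least $3\eta K^7/(K+1)\ge\eta K^6$. In particular, there are at most $1/\eta$ such components. The samples miss at least one of them with probability at most $e^{-3K}/\eta\le\eps/2$.

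Suppose that none is missed and that all estimates are accurate. Every node with $a^*>3\eta$ that is estimated is also expanded, so the search covers each of these components. Hence every node that was never estimated has $a^*<4\eta$, and $\|a_k-\hat a_k\|_\infty\le\eps/2$ for all $k\le K$. By~\eqref{eq:tail}, the terms with $k>K$ contribute at most $4^{-K}e^{3t}\le\eps/16$ to each entry of $u_t$. The total error is less than $\eps$, which proves Theorem~\ref{thm:random}. \qed

\end{document}
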